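\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\var}{{\rm Var}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\trace}{{\rm tr}}
\newcommand{\ov}{{\rm ov}}
\newcommand{\no}{{\rm no}}
\newcommand{\op}{{\rm op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]

\begin{document}

\begin{frontmatter}

\title{On the information kept by the DFA and DCCA in Gaussian trend-stationary processes: overlapping versus non-overlapping boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
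We study how much of the information in a Gaussian trend-stationary sample of size $n$ is kept by the Detrended Fluctuation Analysis (DFA) and the Detrended Cross-Correlation Analysis (DCCA), for any fixed detrending order. The answer depends on whether the boxes overlap. Consider time-reversible processes whose spectral density is bounded away from zero and lies in a Sobolev ball of order $\beta\ge6$. We prove that the detrended variances and covariances from overlapping boxes of all sizes up to $n^{2/\beta}$ are asymptotically equivalent, in Le Cam's sense, to the whole sample. With non-overlapping boxes, the minimax risk for the spectral density deteriorates from order $n^{-2\beta/(2\beta+1)}$ to order $n^{-2\beta/(2\beta+8)}$. The lower bound covers every estimator, under a spacing condition that allows all box sizes up to nearly $n^{1/3}$, followed by a geometric grid up to nearly $n$. In regular univariate parametric models, long memory included, overlapping boxes of all sizes up to any diverging bound keep asymptotically all the Fisher information. Non-overlapping boxes of sizes at most $n^{1/7}$ lose a positive fraction of it whenever the spectral density is bounded away from zero. Both conclusions apply to the Hurst exponent $H\ge1/2$ of fractional Gaussian noise.
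\end{abstract}

\end{frontmatter}

\section{Introduction}

Replacing a time series by a short list of summary statistics is harmless only if the list keeps what the series had to say about its own distribution. When it does not, no later processing of the list can repair the loss.

The Detrended Fluctuation Analysis (DFA) of \cite{Peng} and the Detrended Cross-Correlation Analysis (DCCA) of \cite{PS,Zeb} are summaries of this kind, widely used in physiology, climatology and finance. The integrated series is cut into boxes, a polynomial is removed from each box, and the residual variances and covariances are averaged. This produces a curve indexed by the box size, and all conclusions are then drawn from the curve. The DFA is traditionally computed from non-overlapping boxes \cite{Peng,Kant}, while the DCCA was introduced with overlapping ones.

The expected curve is well understood. It is a weighted sum of autocovariances \cite{HK,Lov}, or equivalently a weighted integral of the spectrum \cite{Kiy}. Limit distributions under Gaussian long-range dependence are given in \cite{BK,Bly}, and the simulations in \cite{TTW} find the usual DFA slope less precise than Whittle's estimator. Prass and Pumi \cite{PP} ask what the DFA and DCCA measure. They obtain exact moments and laws of large numbers for trend-stationary processes, allowing the boxes to overlap. In their supplement they also ask whether overlap is advantageous. Their simulations, which compare one box size at a time, show a gain in small samples and little difference in large ones. For related block statistics taken at one block size, overlap is known to reduce the variance by a constant factor \cite{MS,Perc}.

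All these results concern particular functions of the curve. They leave open what can be learned from the curve by the best possible procedure, and whether this depends on overlap. We know of no earlier sufficiency theorem for the DFA or DCCA, and of no lower bound that separates all procedures based on them from procedures based on the sample.

In this work we answer both questions for Gaussian processes and every fixed detrending order. Over a nonparametric class of time-reversible processes with positive spectral density of smoothness $\beta\ge6$, the overlapping curve with all sizes up to $n^{2/\beta}$ is asymptotically sufficient (Theorem~\ref{thm:suff}). From the curve alone, one can simulate a series whose law is within $o(1)$ of the law of the trend-free sample in total variation. The non-overlapping curve behaves very differently. Under a spacing condition on the sizes, it is worth at most a sample of size about $n^{(2\beta+1)/(2\beta+8)}$ for estimating the spectrum or the cross-spectrum, and this exponent is sharp (Theorem~\ref{thm:rate}). So, when the sizes are used jointly, the gain from overlap grows like a power of $n$. A gap persists in regular parametric models, including long-range dependent ones. There, overlapping boxes attain the full Fisher information, while non-overlapping boxes of moderate size fail to do so whenever the spectral density is bounded away from zero (Theorem~\ref{thm:fisher}).

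The positive results are related to the classical efficiency of sample autocovariances \cite{Porat} and to the asymptotic equivalence theory of \cite{GNZ}. What has to be added is control of the edge effects and of the frequencies removed by detrending. The negative results rest on a different mechanism. Non-overlapping boxes of size $s$ inject noise of period $s$, and we show that no combination of sizes can cancel it.

The paper is organized as follows. Section~\ref{sec:2} fixes the notation and constructs autocovariance perturbations that are seen by a single box size. Section~\ref{sec:3} contains the nonparametric results. Section~\ref{sec:4} treats parametric models and the Hurst exponent. All proofs are in the Appendix.

\section{The DFA and DCCA curves}\label{sec:2}

We write $\|\cdot\|$ for the Euclidean, Frobenius or $\ell^2$ norm, $\|\cdot\|_\op$ for the operator norm, and $\lr{\cdot,\cdot}$ for the sum of entrywise products. A sequence $\gamma(h)$, $h\in\Z$, and its Fourier series $\gamma(\lambda)=\sum_h\gamma(h)e^{{\rm i}h\lambda}$ share the same letter, so that $\|\gamma\|^2=(2\pi)^{-1}\int_{-\pi}^\pi\|\gamma(\lambda)\|^2d\lambda$. The (block) Toeplitz matrix $(\gamma(t'-t))_{t,t'\le n}$ is denoted by $T_n(\gamma)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the detrending order and on the fixed parameters of the model.

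Let $\{X_t\}_{t\in\Z}$ be a centered stationary Gaussian process in $\R^p$, with spectral density $f$ normalized by $f(h)=\cov(X_t,X_{t+h})$. The sample $X=(X_1,\dots,X_n)$ has law $\mathbb P_f=\mathcal N(0,T_n(f))$, and $X^{(k)}\in\R^n$ denotes its $k$th component series. One observes $X_t$ plus an unknown polynomial of degree at most $\nu\ge0$. Polynomials of degree $q:=\nu+1$ are fitted to the integrated signal in boxes of size $s\ge q+2$. In the notation of \cite{PP}, $s=m+1$.

Let $P_s$ be the orthogonal projection of $\R^s$ onto the polynomials of degree at most $q$, let $J_s$ be the lower triangular matrix of ones, and put $K_s:=J_s^\top(I-P_s)J_s$. Let $K_s^{[i]}$ be the $n\times n$ matrix with $K_s$ in rows and columns $i+1,\dots,i+s$ and zeros elsewhere. With $n_s:=\lfloor n/s\rfloor$, define
\[
A_s^{\ov}:=\sum_{i=0}^{n-s}K_s^{[i]},\qquad A_s^{\no}:=\sum_{j=0}^{n_s-1}K_s^{[js]},\qquad
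F^{\ov}_{kl}(s):=\frac{X^{(k)\top}A_s^{\ov}X^{(l)}}{(s-1)(n-s+1)},\qquad
F^{\no}_{kl}(s):=\frac{X^{(k)\top}A_s^{\no}X^{(l)}}{(s-1)n_s}.
\]
These statistics are unaffected by the trend \cite[Proposition 2.1]{PP}. For $k=l$ they are the detrended variances, for $k\ne l$ the detrended covariances, and $\rho_{DCCA}=F_{12}/\sqrt{F_{11}F_{22}}$. Given a set $S$ of sizes, the \emph{overlapping curve} $F_S^{\ov}$ is the collection of all $F^{\ov}_{kl}(s)$ with $s\in S$ and $1\le k,l\le p$. The \emph{non-overlapping curve} $F_S^{\no}$ is defined likewise. We write $\mathcal S(x):=\{q+2,\dots,\lfloor x\rfloor\}$.

Put $N:=n/(\log n)^4$. We call a set $S\subset\mathcal S(N)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
|s^{-1/2}-t^{-1/2}|\ge N^{-1/2}\quad\mbox{for all distinct } s,t\in S.
\end{equation}
For example, $S$ may consist of every size up to $(N/4)^{1/3}$, followed by a grid with successive ratios at least $\varrho>1$ that extends up to $(1-\varrho^{-1/2})^2N$.

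Let $G_s(h):=\sum_xK_s(x,x+|h|)$ be the weight function of \cite{HK,Lov}. It vanishes for $|h|>s-2$, and for both kinds of boxes $\E\{(s-1)F_{kl}(s)\}=\lr{G_s,f_{kl}}$. Our main tool is a system dual to these weights. Let $\mathcal P$ be the space of even polynomials of degree at most $2q-2$.

\begin{prop}\label{prop:dual}
There are even real sequences $b_s$, $s\ge q+2$, with the following properties.
\begin{enumerate}
\item[(a)] For $t\ge q+2$, $\lr{G_t,b_s}$ equals $1$ if $t=s$ and $0$ otherwise.
\item[(b)] $b_s(h)=0$ for $|h|>s+2$ and $|b_s(s+2)|\asymp s$. Moreover, $|b_s(h)|\lesssim s$ for all $h$, and $|b_s(h)|\lesssim s^{-4}$ for $|h|\le s-3$.
\item[(c)] Each $G_s$ is orthogonal to $\mathcal P$, and $G_s(s-2)\ne0$. For every even $\gamma$ and $L\ge q+1$, the sequence $\gamma-\sum_{s\in\mathcal S(L)}\lr{G_s,\gamma}b_s$ agrees on $|h|\le L-2$ with an element of $\mathcal P$.
\item[(d)] An even sequence that tends to zero and is orthogonal to every $b_s$ vanishes.
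\end{enumerate}
\end{prop}

Splitting $b_s$ into its parts on $|h|\le s-3$ and $|h|\ge s-2$, we obtain from (b) that
\begin{equation}\label{eq:bessel}
\Big\|\sum_sc_sb_s\Big\|^2\lesssim\sum_ss^2c_s^2,\qquad \sum_h|b_s(h)|\lesssim s.
\end{equation}

\section{Asymptotic sufficiency and minimax results}\label{sec:3}

Fix $\Lambda>\sqrt p$, and let $\mathcal F_\beta$ be the class of spectral densities such that
\[
f(h)=f(-h)=f(h)^\top,\qquad \sum_h(1+|h|)^{2\beta}\|f(h)\|^2\le\Lambda^2,\qquad f(\lambda)\ge\Lambda^{-1}I_p .
\]
The first condition is time reversibility, which is automatic for $p=1$.

We begin with an estimator that can be computed from either curve. Fix $k,l$ and an integer $M\ge q$. For an even sequence $\gamma$, let $\mathcal L\gamma\in\mathcal P$ be its least-squares fit on the lags $M<h\le2M$. Define
\begin{equation}\label{eq:est}
\tilde\gamma:=\sum_{s\in\mathcal S(2M+2)}(s-1)F_{kl}(s)\,b_s,\qquad
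\hat f_{kl}(h):=(\tilde\gamma-\mathcal L\tilde\gamma)(h)\,1\{|h|\le2M\}.
\end{equation}

\begin{prop}\label{prop:upper}
Let $\beta>1/2$ and $2M+2\le n/2$. Uniformly in $f\in\mathcal F_\beta$,
\[
\E\|\hat f^{\ov}_{kl}-f_{kl}\|^2\lesssim M^{-2\beta}+\frac Mn+\frac{M^9}{n^2},\qquad
\E\|\hat f^{\no}_{kl}-f_{kl}\|^2\lesssim M^{-2\beta}+\frac{M^8}n .
\]
\end{prop}

Our first theorem shows that the overlapping curve is asymptotically as good as the sample in every decision problem with bounded loss, even when the user of the sample is told the trend.

\begin{thm}[Overlapping boxes are sufficient]\label{thm:suff}
Let $\beta\ge6$ and $S\supset\mathcal S(n^{2/\beta})$. Let $\mathbb Q_f$ be the law of $F^{\ov}_S$ under $\mathbb P_f$. There are Markov kernels $\mathcal K_n$, not depending on $f$, such that
\[
\sup_{f\in\mathcal F_\beta}\|\mathcal K_n\mathbb Q_f-\mathbb P_f\|_{TV}\longrightarrow0,\quad\mbox{as}\quad n\to\infty .
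\]
Hence the experiments of observing $F^{\ov}_S$ and of observing $X$ are asymptotically equivalent in Le Cam's sense.
\end{thm}

\begin{remark}
Reversibility cannot simply be dropped. The overlapping curve is unchanged when the integrated signal is read backwards, so it has the same law under $f$ and $f^\top$.
\end{remark}

We now show that the term $M^8/n$ in Proposition~\ref{prop:upper} cannot be avoided by any estimator. This takes two lemmas. The first says that the non-overlapping quadratic forms are uniformly linearly independent.

\begin{lemma}\label{lem:gram}
Let $a_s:=n^{-1/2}s^{-3/2}A_s^{\no}$.
\begin{enumerate}
\item[(a)] There is $c>0$, depending only on $q$, such that $\|\sum_{s\in S}u_sa_s\|\ge c\|u\|$ for all large $n$, all admissible $S$ and all $u\in\R^S$.
\item[(b)] For each fixed $s$ there are real symmetric $n\times n$ matrices $B_s$ with $\|B_s\|=O(n^{1/2})$ and $\lr{A_t^{\ov},B_s}=O(1)$ for every fixed $t$. Moreover, $\lr{A_t^{\no},B_s}-n_s1\{t=s\}$ is $O(1)$ for $t$ in a finite set not depending on $n$, and is zero for all other $t$.
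\end{enumerate}
\end{lemma}

The second lemma rules out gains from nonlinear processing of the curve. Recall that, in a model with score $\xi$, the Fisher information in a statistic $T$ is $\E\{\E(\xi\mid T)^2\}$. If $X\sim\mathcal N(0,\Sigma)$ and $\Sigma$ has derivative $\dot\Sigma$ in the parameter, then the score is
\begin{equation}\label{eq:score}
\xi_D:=\tfrac12(Z^\top DZ-\trace D),\qquad Z=\Sigma^{-1/2}X,\qquad D=\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2},
\end{equation}
and $\E(\xi_D\xi_{D'})=\lr{D,D'}/2$. The proof of the lemma uses Gaussian integration by parts, which was applied to conditional scores in another setting in \cite{Gobet}.

\begin{lemma}\label{lem:info}
Let $Z$ be a standard Gaussian vector. Let $\alpha_1,\dots,\alpha_m$ be symmetric matrices whose Gram matrix $(\lr{\alpha_i,\alpha_j})$ is at least $c_0I$, with $c_0>0$, and suppose that $\eps^2:=\sum_{i,j}\|\alpha_i\alpha_j\|^2\le1$. Let $T=(Z^\top\alpha_iZ)_{i\le m}$, and let $\Pi$ be the orthogonal projection onto the span of the $\alpha_i$. Then, for every symmetric $D$,
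\[
\E\{\E(\xi_D\mid T)^2\}\le\big(\tfrac12+C\eps^2\big)\|\Pi D\|^2+C\sum_i\|\alpha_iD\|^2+Ce^{-c/\eps}\|D\|^2,
\]
where $c,C>0$ depend only on $c_0$.
\end{lemma}

For fixed $k,l$ and a statistic $T$, let
\[
\mathcal R_n(T):=\inf_{\hat f}\sup_{f\in\mathcal F_\beta}\E\|\hat f(T)-f_{kl}\|^2,
\]
where the infimum is over all measurable functions of $T$.

\begin{thm}[The cost of non-overlapping boxes]\label{thm:rate}
Let $\beta\ge7/2$. For all large $n$, the following hold.
\begin{enumerate}
\item[(a)] If $S\supset\mathcal S(3n^{1/(2\beta+1)})$, then $\mathcal R_n(F_S^{\ov})\asymp\mathcal R_n(X)\asymp n^{-2\beta/(2\beta+1)}$.
\item[(b)] For every admissible $S$,
\[
\mathcal R_n(F^{\no}_S)\gtrsim n^{-2\beta/(2\beta+8)}.
\]
The reverse inequality holds whenever $S\supset\mathcal S(3n^{1/(2\beta+8)})$.
\end{enumerate}
Both rates are attained by the estimator \eqref{eq:est}.
\end{thm}

For $\beta>6$ and large $n$, the set $\mathcal S(n^{2/\beta})$ is admissible. The same list of sizes thus loses nothing if the boxes overlap, and loses a power of $n$ if they do not.

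\begin{remark}\label{rem:both}
It is common to lay non-overlapping boxes from both ends of the sample and to average the two results \cite{Kant}. Theorem~\ref{thm:rate}(b) also holds for this version.
\end{remark}

\section{Specializations to parametric models}\label{sec:4}

Applications of the DFA usually concern a single parameter, most often under long-range dependence. Let $p=1$ and consider a one-parameter family of spectral densities, at a point where the density is $f$. Suppose that the autocovariances are differentiable at this point, and that their derivatives are the Fourier coefficients of a nonzero even function $g\in L^1$. Let $\mathcal I_n(T)$ be the Fisher information in a statistic $T$. We call the model \emph{regular} if, for some $0\le d<1/2$,
\begin{equation}\label{eq:reg}
0<f(\lambda)\lesssim|\lambda|^{-2d}\ \mbox{ a.e.},\qquad g/f\in L^2,\qquad \mathcal I_n(X)/n\longrightarrow\tfrac12\|g/f\|^2 .
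\end{equation}
The last condition is Whittle's formula. It is known to hold, in every direction of the parameter, for fractional Gaussian noise and for stationary invertible ARFIMA models; see \cite{Dahl} and \cite[Theorem 2.3 and Section 4]{CGLL}.

\begin{thm}\label{thm:fisher}
Assume \eqref{eq:reg}.
\begin{enumerate}
\item[(a)] If $S\supset\mathcal S(L_n)$ with $L_n\to\infty$, then $\mathcal I_n(F_S^{\ov})/\mathcal I_n(X)\to1$.
\item[(b)] Suppose that $f$ is bounded away from zero, that $S$ is admissible, and that $\sum_{s,t\in S}\min\{s,t\}(st)^{4d}=o(n)$. Then
\[
\limsup_{n\to\infty}\ \mathcal I_n(F_S^{\no})/\mathcal I_n(X)<1 .
\]
\end{enumerate}
The conditions on $S$ in (b) hold for every $S\subset\mathcal S(n^{1/7})$, and for every admissible $S$ if $d=0$.
\end{thm}

\begin{coro}\label{coro:fgn}
Consider fractional Gaussian noise with unknown variance and Hurst exponent $H$. If $0<H<1$ and $L_n\to\infty$, the ratio of the Cram\'er--Rao bound for $H$ based on $F^{\ov}_{\mathcal S(L_n)}$ to the bound based on $X$ tends to one. If $1/2\le H<1$ and $S\subset\mathcal S(n^{1/7})$, the corresponding ratio for $F_S^{\no}$ has lower limit strictly greater than one.
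\end{coro}

\subsection{Effect of $\nu$ and scope of the results}

None of the exponents above depends on $\nu$. With overlapping boxes, protection against trends of a higher fixed degree is therefore asymptotically free. These are statements about the whole curve, and we do not claim that the usual log--log slope is efficient.

We also do not claim that the thresholds $\beta\ge6$ and $n^{2/\beta}$ are optimal. Theorem~\ref{thm:suff} does not cover long memory, which is treated only in Theorem~\ref{thm:fisher}. The lower bounds do not cover sets of sizes that are not admissible, such as all the integers up to $n/4$.

\begin{thebibliography}{99}
\bibitem{Avram} F. Avram, On bilinear forms in Gaussian random variables and Toeplitz matrices, Probab. Theory Related Fields 79 (1988) 37--45.
\bibitem{BK} J.-M. Bardet, I. Kammoun, Asymptotic properties of the detrended fluctuation analysis of long-range-dependent processes, IEEE Trans. Inform. Theory 54 (2008) 2041--2052.
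\bibitem{Bly} D.A.J. Blythe, A rigorous and efficient asymptotic test for power-law cross-correlation, arXiv:1309.4073 (2013).
\bibitem{BS} A. B\"ottcher, B. Silbermann, Introduction to Large Truncated Toeplitz Matrices, Springer, 1999.
\bibitem{CGLL} S. Cohen, F. Gamboa, C. Lacaux, J.-M. Loubes, LAN property for some fractional type Brownian motion, ALEA 10 (2013) 91--106; arXiv:1111.1077.
\bibitem{Dahl} R. Dahlhaus, Efficient parameter estimation for self-similar processes, Ann. Statist. 17 (1989) 1749--1766.
\bibitem{Gobet} E. Gobet, Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach, Bernoulli 7 (2001) 899--912.
\bibitem{GNZ} G.K. Golubev, M. Nussbaum, H.H. Zhou, Asymptotic equivalence of spectral density estimation and Gaussian white noise, Ann. Statist. 38 (2010) 181--214.
\bibitem{HK} M. H\"oll, H. Kantz, The relationship between the detrended fluctuation analysis and the autocorrelation function of a signal, Eur. Phys. J. B 88 (2015) 327.
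\bibitem{Kant} J.W. Kantelhardt, E. Koscielny-Bunde, H.H.A. Rego, S. Havlin, A. Bunde, Detecting long-range correlations with detrended fluctuation analysis, Physica A 295 (2001) 441--454.
\bibitem{Kiy} K. Kiyono, Establishing a direct connection between detrended fluctuation analysis and Fourier analysis, Phys. Rev. E 92 (2015) 042925.
\bibitem{KT} A.N. Kolmogorov, V.M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959) 3--86.
\bibitem{Lov} O. L{\o}vsletten, Consistency of detrended fluctuation analysis, Phys. Rev. E 96 (2017) 012141.
\bibitem{MS} M.S. Meketon, B. Schmeiser, Overlapping batch means: something for nothing?, Proc. Winter Simulation Conference (1984) 227--230.
\bibitem{Nua} D. Nualart, The Malliavin Calculus and Related Topics, second ed., Springer, 2006.
\bibitem{Peng} C.-K. Peng, S.V. Buldyrev, S. Havlin, M. Simons, H.E. Stanley, A.L. Goldberger, Mosaic organization of DNA nucleotides, Phys. Rev. E 49 (1994) 1685--1689.
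\bibitem{Perc} D.B. Percival, On estimation of the wavelet variance, Biometrika 82 (1995) 619--631.
\bibitem{PS} B. Podobnik, H.E. Stanley, Detrended cross-correlation analysis: a new method for analyzing two nonstationary time series, Phys. Rev. Lett. 100 (2008) 084102.
\bibitem{Porat} B. Porat, Some asymptotic properties of the sample covariances of Gaussian autoregressive moving-average processes, J. Time Series Anal. 8 (1987) 205--220.
\bibitem{PP} T.S. Prass, G. Pumi, On the behavior of the DFA and DCCA in trend-stationary processes, J. Multivariate Anal. 182 (2021) 104703; arXiv:1910.10589.
\bibitem{Sz} G. Szeg\H{o}, Orthogonal Polynomials, fourth ed., American Mathematical Society, 1975.
\bibitem{TTW} M.S. Taqqu, V. Teverovsky, W. Willinger, Estimators for long-range dependence: an empirical study, Fractals 3 (1995) 785--798.
\bibitem{Tsy} A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
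\bibitem{Zeb} G.F. Zebende, DCCA cross-correlation coefficient: quantifying level of cross-correlation, Physica A 390 (2011) 614--618.
\end{thebibliography}

\section*{Appendix: Proof of Theorems}

We first record some elementary facts. The $x$th column of $J_s$ is the indicator of $\{i\ge x\}$, and $I-P_s$ annihilates constants. Hence
\begin{equation}\label{eq:K}
K_s(x,y)=\sum_{i<x}\ \sum_{i'\ge y}P_s(i,i'),\qquad 1\le x\le y\le s .
\end{equation}
On this range $K_s$ is a polynomial in $(x,y)$ of degree at most $2q+2$. Consequently, on $0\le h\le s$, the weight $G_s(h)$ is a polynomial of degree less than $r:=2q+4$. Since $0\le K_s\le J_s^\top J_s$,
\begin{equation}\label{eq:norms}
|K_s(x,y)|\le s,\qquad \|K_s\|\le\trace K_s\le s^2,\qquad \|G_s\|\lesssim s^{5/2},\qquad \|T_n(G_s)-A_s^{\ov}\|\le2s^3 .
\end{equation}
The last bound holds because $T_n(G_s)$ is the sum of all translates of $K_s$ restricted to $\{1,\dots,n\}$, and fewer than $2s$ of them overhang. Also,
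\begin{equation}\label{eq:anorm}
\|a_s\|\le1,\qquad\|a_s\|_\op\le(s/n)^{1/2}.
\end{equation}

An admissible $S$ has at most $2(N/x)^{1/2}$ elements that are at least $x$. Moreover, if $t\in[s/2,2s]$ is the $j$th element of $S$ to the left or right of $s\in S$, then $|s-t|\gtrsim js^{3/2}N^{-1/2}$. Summing over dyadic blocks, and over $j$, we obtain
\begin{equation}\label{eq:count}
\#S\lesssim n^{1/3},\qquad\sum_{s,t\in S}\min\{s,t\}\lesssim\frac{n}{(\log n)^3},\qquad
\max_{s\in S}\sum_{\substack{t\in S\cap[s/2,2s]\\t\ne s}}\frac{s^2}{n|s-t|}\lesssim\frac1{(\log n)^3}.
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop:dual}]
For $0\le j\le q$, let $P_{j,t}$ be the projection of $\R^t$ onto the polynomials of degree at most $j$, and let $Q_{j,t}=I-P_{j,t}$. Given an even sequence $\gamma$, put $\Phi_j(t):=\trace\{Q_{j,t}J_tT_t(\gamma)J_t^\top\}$. Thus $\Phi_q(t)=\lr{G_t,\gamma}$, and $\Phi_j(t)=0$ for $t\le j+1$.

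Let $\Delta^2$ be the central second difference, and let $V$ be the even sequence with $V(0)=0$ and $\Delta^2V=2\gamma$. The $(i,i')$ entry of $J_tT_t(\gamma)J_t^\top$ is $\{V(i)+V(i')-V(i-i')\}/2$, so
\begin{equation}\label{eq:V}
\Phi_j(t)=-\frac12\sum_{i,i'}Q_{j,t}(i,i')V(i-i')=\sum_{h=1}^{t}d_{j,t}(h)V(h),\qquad d_{j,t}(h):=\sum_{i=1}^{t-h}P_{j,t}(i,i+h).
\end{equation}
Since $d_{0,t}(h)=1-h/t$, the even sequence $U(t):=|t|\Phi_0(|t|)$ is characterized by
\begin{equation}\label{eq:U}
U(0)=U(1)=0,\qquad\Delta^4U=2\gamma .
\end{equation}
If $V(h)=h^{2e}$ with $1\le e\le j$, then every monomial of $(i-i')^{2e}$ has degree at most $j$ in $i$ or in $i'$, so $\Phi_j\equiv0$. Taking $j=q$ shows that $G_t$ is orthogonal to $\mathcal P$.

\emph{Step 1: a recursion in the order.} We claim that, for $j\ge1$ and $t\ge j+1$,
\begin{equation}\label{eq:rec}
j\big\{(t+j+1)\Phi_j(t+1)-(t-j)\Phi_j(t)\big\}=(j+1)\big\{(t+j+1)\Phi_{j-1}(t)-(t-j)\Phi_{j-1}(t+1)\big\}.
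\end{equation}
Let $\omega$ be one of the orthonormal polynomials on $\{1,\dots,t\}$. Define sums with arbitrary integer limits through antidifferences. Then $v(h):=\sum_{i=1}^{t-h}\omega(i)\omega(i+h)$ is a polynomial, and
\[
v(h)+v(-h)=\Big(\sum_{i=1}^{t-h}+\sum_{i=1-h}^{t}\Big)\omega(i)\omega(i+h)=\sum_{i=1}^t\omega(i)\{\omega(i+h)+\omega(i-h)\}=2,
\]
because $\omega(\cdot\pm h)-\omega$ has lower degree than $\omega$. So, on $0\le h\le t$, the function $d_{j,t}$ equals $j+1$ plus an odd polynomial of degree at most $2j+1$.

By \eqref{eq:V}, the difference of the two sides of \eqref{eq:rec} is $\sum_{h=1}^tw(h)V(h)$ for a polynomial $w$. The constant terms cancel, since each side contributes $j(j+1)(2j+1)$. Thus $w(h)=h\,w_0(h^2)$ with $\deg w_0\le j$.

We now verify \eqref{eq:rec} for $V(h)=h^{2e}1\{h\ne0\}$, $0\le e\le j$. For $e=0$ we have $\Phi_j(t)=\trace(Q_{j,t})/2=(t-j-1)/2$, and both sides equal $j(j+1)(t-j)$. For $1\le e<j$ all terms vanish. For $e=j$ the left side vanishes, and $\Phi_{j-1}(t)$ is a constant multiple of the squared norm of the monic orthogonal polynomial of degree $j$ on $\{1,\dots,t\}$. That squared norm is proportional to $(t+j)!/(t-j-1)!$ \cite[Section 2.8]{Sz}, so the right side vanishes too. It follows that $\sum_{h=1}^th\,w_0(h^2)^2=0$. Hence $w$ vanishes on $\{1,\dots,t\}$, which proves \eqref{eq:rec}.

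\emph{Step 2: construction and parts (a), (c).} Put $\phi_q(t):=1\{t=s\}$. For $j=q,\dots,1$, set $\phi_{j-1}(t)=0$ if $t>s$ or $t\le j$. Define $\phi_{j-1}(t)$ for $t=s,s-1,\dots,j+1$ by solving \eqref{eq:rec} with $\phi$ in place of $\Phi$. Let $U(t):=|t|\phi_0(|t|)$ and $b_s:=\Delta^4U/2$. For $\gamma=b_s$, \eqref{eq:U} gives $\Phi_0=\phi_0$. Solving \eqref{eq:rec} forwards in $t$ then gives $\Phi_j=\phi_j$ for $j=1,\dots,q$. This proves (a).

The even sequences on $|h|\le L-2$ form a space of dimension $L-1$. By (a), the $L-q-1$ functionals $\lr{G_s,\cdot}$, $s\in\mathcal S(L)$, are independent on it. Their common kernel has dimension $q$ and contains $\mathcal P$, so it equals $\mathcal P$. This proves the last claim of (c). If $G_s(s-2)$ were zero, the indicator of $|h|=s-2$ would lie in this kernel for $L=s$. That is impossible, because an element of $\mathcal P$ vanishing at $0,\dots,s-3$ is zero.

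\emph{Step 3: part (b).} At $t=s$, the recursion gives
\[
\phi_{j-1}(s)=-\frac{j(s-j)}{(j+1)(s+j+1)}\,\phi_j(s).
\]
Hence $|\phi_j(s)|\asymp1$ for all $j$, and $|b_s(s+2)|=|U(s)|/2\asymp s$. In terms of $y:=(j+1)\phi_{j-1}+j\phi_j$, the recursion reads
\[
y(t)=\frac{t-j}{t+j+1}\,y(t+1)+\frac{j(2j+1)}{t+j+1}\{\phi_j(t)+\phi_j(t+1)\}.
\]
Since $(t-j)/(t+j+1)\le t/(t+1)$, we get $|y(t)|\lesssim\sum_{i=t}^sti^{-2}\{|\phi_j(i)|+|\phi_j(i+1)|\}$ for $j+1\le t\le s$. By downward induction on $j$, this yields $|\phi_j(t)|\lesssim1/s$ for all $t<s$. Therefore $|U(t)|\lesssim1$ for $|t|<s$, and $|b_s(h)|\lesssim s$.

By (a), and (c) with $L=s-1$, the sequence $b_s$ agrees with an element of $\mathcal P$ on $|h|\le s-3$. So $U$ agrees with a polynomial of degree at most $2q+2$ at the $2s-1\ge2q+3$ integers $|t|\le s-1$. Being bounded there, this polynomial has bounded coefficients in the variable $t/s$. Its fourth differences on $|h|\le s-3$ are therefore $O(s^{-4})$.

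\emph{Step 4: part (d).} For $h_0\ge0$, let
\[
\gamma(h):=\sum_{i=0}^r(-1)^i\binom ri\big(1\{h=h_0+i\}+1\{h=-h_0-i\}\big).
\]
Since $G_s$ is a polynomial of degree less than $r$ on $[0,s]$, we have $\lr{G_s,\gamma}=0$ for $s\ge h_0+r$. By (c), the finitely supported sequence $\gamma-\sum_s\lr{G_s,\gamma}b_s$ agrees with an element of $\mathcal P$ on every finite range, so it is zero. An even sequence orthogonal to all $b_s$ is thus orthogonal to each such $\gamma$. Its $r$th differences vanish on $h\ge0$, so it is a polynomial there, and it vanishes if it tends to zero.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:upper}]
The densities in $\mathcal F_\beta$ are uniformly bounded, so $\var(X^{(k)\top}AX^{(l)})\lesssim\|A\|^2$ for every matrix $A$. Rescaling by $M$ shows that $\sum_{|h|\le2M}v(h)^2\lesssim\sum_{M<h\le2M}v(h)^2$ for $v\in\mathcal P$. Hence $\mathcal L$ is bounded, uniformly in $M$, from $\ell^2(M,2M]$ to $\ell^2[-2M,2M]$.

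Write $\gamma=f_{kl}$. Let $\gamma^*$ be any even sequence, possibly random, and put $e_s:=(s-1)F_{kl}(s)-\lr{G_s,\gamma^*}$. Since $I-\mathcal L$ annihilates $\mathcal P$, Proposition~\ref{prop:dual}(c) gives, on $|h|\le2M$,
\[
\hat f_{kl}-\gamma=(I-\mathcal L)\Big(\gamma^*-\gamma+\sum_{s\in\mathcal S(2M+2)}e_sb_s\Big)-\mathcal L\gamma .
\]
By \eqref{eq:bessel} and the bound $\sum_{|h|>M}\gamma(h)^2\lesssim M^{-2\beta}$,
\[
\E\|\hat f_{kl}-\gamma\|^2\lesssim M^{-2\beta}+\sum_{|h|\le2M}\E\{\gamma^*(h)-\gamma(h)\}^2+\sum_{s\in\mathcal S(2M+2)}s^2\,\E e_s^2 .
\]

For non-overlapping boxes take $\gamma^*=\gamma$. Then $e_s$ is centered and $\E e_s^2\lesssim\|A_s^{\no}\|^2/n_s^2\lesssim s^5/n$, which gives the second bound.

For overlapping boxes, let $\gamma^*(h)$ be the average of the sample cross-covariances of $X^{(k)}$ and $X^{(l)}$ at lags $\pm h$, without centering and with divisor $n-|h|$. It is unbiased, with variance $O(1/n)$. Now $e_s$ is a centered bilinear form. Its matrix is $A_s^{\ov}/(n-s+1)$ minus the Toeplitz matrix of $G_s(h)/(n-|h|)$. By \eqref{eq:norms}, this matrix has norm $\lesssim s^3/n+n^{1/2}s^{5/2}\cdot s/n^2\lesssim s^3/n$. So $\E e_s^2\lesssim s^6/n^2$, which gives the first bound.
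\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:suff}]
Put $M=\lceil n^{1/(2\beta+1)}\rceil$, $L=\lfloor n^{2/\beta}\rfloor$ and $T=F^{\ov}_{\mathcal S(L)}$. It suffices to treat $S=\mathcal S(L)$. Call $f,f'\in\mathcal F_\beta$ \emph{close} if $\|f-f'\|\le2M^{-\beta}\log n$.

\emph{Step 1: likelihood ratios of close pairs are almost functions of $T$.} Let $f,f'$ be close. Put $\Sigma=T_n(f)$, $\Sigma'=T_n(f')$ and $\varphi(\lambda):=f'(\lambda)^{-1}-f(\lambda)^{-1}$. The Fourier coefficients of $\varphi$ are real symmetric matrices, even in $h$.

Write $|v|_j:=\sum_h(1+|h|)^j\|v(h)\|$, which is a Banach algebra norm. The Sobolev space of order $\beta$ is an algebra, stable under smooth functions. Hence $f^{-1}$ and $f'^{-1}$ are uniformly bounded in that space, and therefore in $|\cdot|_4$. We have $\varphi=f'^{-1}(f-f')f^{-1}$. Splitting the lags at $M$ and using the Cauchy--Schwarz inequality, we get
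\begin{equation}\label{eq:phi}
|\varphi|_j\lesssim|f-f'|_j\lesssim M^{j+1/2-\beta}\log n,\qquad j\in\{0,4\}.
\end{equation}

We use the standard comparison of Toeplitz products \cite{BS}. The matrix $R(u,v):=T_n(uv)-T_n(u)T_n(v)$ is the product of the Laurent operators of $u$ and $v$, with outer indices in $\{1,\dots,n\}$ and the inner index outside this set. Its norm is thus at most $\|u\|_\infty(\sum_h|h|\|v(h)\|^2)^{1/2}$, and the same bound holds with $u$ and $v$ exchanged. Since $f-f'=f'\varphi f$,
\[
\Sigma'^{-1}-\Sigma^{-1}-T_n(\varphi)=\Sigma'^{-1}\{R(f'\varphi,f)+R(f',\varphi)\Sigma\}\Sigma^{-1},
\]
and this matrix has norm $\lesssim|\varphi|_0$.

Let $U_s:=\sum_hb_s(h)\varphi(h)$. By Proposition~\ref{prop:dual}(b),
\[
\|U_s\|\lesssim s\sum_{|h-s|\le2}\|\varphi(h)\|+s^{-4}|\varphi|_0 .
\]
By \eqref{eq:norms}, the series $\sum_sG_sU_s$ converges absolutely in $\ell^2$. Its sum is $\varphi$, by parts (a) and (d) of the proposition. Hence
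\[
\Sigma'^{-1}-\Sigma^{-1}=\sum_{s\in\mathcal S(L)}A_s^{\ov}\otimes U_s+\Omega,
\]
where $\Omega$ is symmetric and, again by \eqref{eq:norms},
\[
\|\Omega\|\lesssim|\varphi|_0+\sum_{s\le L}s^3\|U_s\|+n^{1/2}\sum_{s>L}s^{5/2}\|U_s\|
\lesssim|\varphi|_4+|\varphi|_0\big\{\log n+(n/L)^{1/2}\big\}+n^{1/2}L^{4-\beta}.
\]
The last term uses the Sobolev bound on $\varphi$. Inserting \eqref{eq:phi} gives
\[
\|\Omega\|\lesssim(M^{9/2-\beta}+ML^{-1/2})\log n+n^{1/2}L^{4-\beta}.
\]
The three terms decay in $n$ with exponents $(\beta-9/2)/(2\beta+1)$, $1/\beta-1/(2\beta+1)$ and $3/2-8/\beta$. For $\beta\ge6$, each exponent exceeds $1/(2\beta)$.

It follows that $d\mathbb P_{f'}/d\mathbb P_f$ is a function of $T$ multiplied by $\exp(W_{f,f'})$, where $W_{f,f'}:=-\{X^\top\Omega X-\trace(\Omega\Sigma)\}/2$. A centered Gaussian quadratic form is subexponential on the scale of its standard deviation. So there is $\eta=O(n^{-1/(2\beta)-c})$, with $c>0$, such that for all close pairs
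\begin{equation}\label{eq:subexp}
\E_f\exp(|W_{f,f'}|/\eta)\le2 .
\end{equation}

\emph{Step 2: the kernel.} Let $\mathcal N\subset\mathcal F_\beta$ be an $\ell^2$ net of radius $n^{-1/2}/\log n$. The metric entropy of a Sobolev ellipsoid at radius $\delta$ is $O(\delta^{-1/\beta})$ \cite{KT}, so we may take $\log\#\mathcal N\lesssim n^{1/(2\beta)}\log n$. Let $f^*=f^*(T)$ be a point of $\mathcal N$ nearest to the estimator \eqref{eq:est}, applied to every entry. By Proposition~\ref{prop:upper} and Markov's inequality, $f^*$ is close to $f$ with $\mathbb P_f$-probability $1-o(1)$, uniformly in $f\in\mathcal N$. Define
\[
\mathcal K_n(\tau,\cdot):=\mathbb P_{f^*(\tau)}(\,\cdot\mid T=\tau).
\]

For close $f,f'\in\mathcal N$, the density of $\mathbb P_{f'}(\cdot\mid T)$ with respect to $\mathbb P_f(\cdot\mid T)$ is $e^W/\E_f(e^W\mid T)$, with $W=W_{f,f'}$. The total variation distance between these conditional laws is therefore at most $\E_f(|e^W-1|\mid T)$. Let $W^*$ be the maximum of $|W_{f,f'}|$ over the $f'\in\mathcal N$ that are close to $f$. By Jensen's inequality and \eqref{eq:subexp},
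\[
\|\mathcal K_n\mathbb Q_f-\mathbb P_f\|_{TV}\le o(1)+\E_fe^{W^*}-1\le o(1)+(2\#\mathcal N)^\eta-1\longrightarrow0,
\]
uniformly in $f\in\mathcal N$.

Finally, any $f\in\mathcal F_\beta$ has a net point $f^\circ$ for which the Kullback--Leibler divergence between $\mathbb P_f$ and $\mathbb P_{f^\circ}$ is $\lesssim n\|f-f^\circ\|^2\le(\log n)^{-2}$. Pinsker's inequality and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:gram}]
\emph{Step 1: test matrices.} As $s\to\infty$, the function $sP_s(i,i')$ is uniformly approximated by the reproducing kernel of the polynomials of degree at most $q$ in $L^2[0,1]$, evaluated at $(i/s,i'/s)$. In the Legendre basis, the value of this kernel at $(0,1)$ is $\sum_{j\le q}(-1)^j(2j+1)=(-1)^q(q+1)$. So we can fix $0<\eta\le1/(8r)$ and $s_0\ge1/\eta$ such that
\begin{equation}\label{eq:corner}
(-1)^qsP_s(i,i')\ge1\quad\mbox{whenever}\quad s\ge s_0,\ \ i\le\eta s,\ \ i'\ge(1-\eta)s .
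\end{equation}
Let $\ell=\lfloor\eta s\rfloor$ if $s\ge s_0$, and $\ell=1$ otherwise. With $\zeta=e^{2\pi{\rm i}/s}$, define $\psi_s$ by
\[
\sum_h\psi_s(h)z^h=z^{s-1-\ell}(1+z+\dots+z^{\ell-1})(1-z^\ell)^r(1-\zeta^\ell z^\ell)^r .
\]
Then $|\psi_s|\le4^r$, the support of $\psi_s$ lies in $[s-1-\ell,s-2+2r\ell]$, and $\psi_s=1$ on $[s-1-\ell,s-2]$. Let $C_s$ be the complex $n\times n$ matrix with entries $C_s(x,x+h)=\zeta^x\psi_s(h)$. We have
\begin{equation}\label{eq:kappa}
\lr{K_t^{[i]},C_s}=\zeta^i\kappa(s,t),\qquad\kappa(s,t):=\sum_{h\le t}\psi_s(h)\sum_{x=1}^{t-h}\zeta^xK_t(x,x+h).
\end{equation}

By \eqref{eq:K}, for $0\le h\le t$ the inner sum has the form $v_1(h)+\zeta^{-h}v_2(h)$, with polynomials $v_1,v_2$ of degree less than $r$. The generating polynomial of $\psi_s$ has zeros of order at least $r$ at $1$ and $\zeta^{-1}$. Hence $\kappa(s,t)=0$ for $t\ge s-2+2r\ell$. Comparing supports shows that $\kappa(s,t)=0$ also for $t\le s-\ell$. In the remaining range, $|\kappa(s,t)|\lesssim s^3$ by \eqref{eq:norms}.

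For $t=s$, only the lags where $\psi_s=1$ contribute. If $s<s_0$, then $\kappa(s,s)=\zeta^2G_s(s-2)\ne0$. If $s\ge s_0$, the contributing entries are $K_s(i+1,s+1-j)$ with $i,j\ge1$ and $i+j\le\ell+1$. For these, ${\rm Re}\,\zeta^{i+1}\ge1/2$, and \eqref{eq:K} and \eqref{eq:corner} give $(-1)^qK_s(i+1,s+1-j)\ge ij/s$. Thus
\[
|\kappa(s,s)|\gtrsim\ell^4/s\gtrsim s^3 .
\]

\emph{Step 2: part (a).} For $s\in S$ with $s\ge s_0$, put $c_s:=(ns)^{-1/2}C_s$. Then $\|c_s\|\lesssim1$, and \eqref{eq:kappa} gives $|\lr{a_s,c_s}|\gtrsim1$. For $t\ne s$, we have $\kappa(s,t)=0$ unless $|t-s|\le s/4$. In that case
\[
\Big|\sum_{j<n_t}\zeta^{jt}\Big|\le\frac1{|\sin(\pi t/s)|}\lesssim\frac s{|s-t|},\qquad\mbox{so that}\qquad|\lr{a_t,c_s}|\lesssim\frac{s^2}{n|s-t|}.
\]
The support of $\psi_s$ lies in $[3s/4,5s/4]$. So, for distinct $s,t\ge s_0$, we have $\lr{c_s,\bar c_t}=0$ unless $3/5\le t/s\le5/3$. In that case, summing the geometric series of frequency $1/s-1/t$ along each diagonal gives $|\lr{c_s,\bar c_t}|\lesssim s^2/(n|s-t|)$.

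By \eqref{eq:count} and Schur's test, both off-diagonal arrays have operator norm $o(1)$. In particular, the Gram matrix of the $c_s$ is bounded. Let $a(u)=\sum_su_sa_s$, and let $u'$ be the part of $u$ with $s\ge s_0$. Then, for some $c'>0$,
\[
\|a(u)\|\gtrsim\Big(\sum_{s\in S,\,s\ge s_0}|\lr{a(u),c_s}|^2\Big)^{1/2}\ge c'\|u'\|-o(1)\|u\|.
\]
For each of the finitely many $s<s_0$, Proposition~\ref{prop:dual}(a) gives $\lr{a(u),T_n(b_s)}=u_sn_sn^{-1/2}s^{-3/2}$, while $\|T_n(b_s)\|\lesssim n^{1/2}$. Hence $|u_s|\lesssim\|a(u)\|$ for these $s$, and (a) follows.

\emph{Step 3: part (b).} Fix $s$. By \eqref{eq:kappa}, $\lr{A_t^{\ov},C_s}=O(1)$. Also, $\lr{A_t^{\no},C_s}$ equals $n_t\kappa(s,t)$ if $s$ divides $t$ and is $O(1)$ otherwise. It vanishes outside the range $s-\ell<t<s+2r\ell$. For $s\ge s_0$, the only multiple of $s$ in this range is $s$ itself, and we take $B_s=C_s/\kappa(s,s)$. For $s<s_0$ we define, by downward induction,
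\[
B_s=\frac1{\kappa(s,s)}\Big\{C_s-\sum_{t>s,\ s|t}\kappa(s,t)B_t\Big\},
\]
where the sum is finite. Replacing each $B_s$ by the real part of its symmetrization completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:info}]
For a smooth vector field $V=V(Z)$, put $\delta(V):=Z^\top V-{\rm div}\,V$. We use three standard facts \cite[Sections 1.3 and 1.4]{Nua}. Under polynomial growth, $\E\{\psi\,\delta(V)\}=\E(V^\top\nabla\psi)$ for smooth $\psi$, and $\E\delta(V)^2\le\E\|V\|^2+\E\|\nabla V\|^2$. By hypercontractivity, for $j\ge2$ the $L^j$ norm of a vector-valued polynomial in $Z$ of degree at most two is at most $j-1$ times its $L^2$ norm.

Suppose first that $\Pi D=0$, and put $\sigma^2:=\sum_i\|\alpha_iD\|^2$. Let $Y$ be the matrix with columns $\alpha_iZ$, and let $\Gamma:=Y^\top Y$ and $v:=Y^\top DZ$. Then $\Gamma_0:=\E\Gamma\ge c_0I$ and $\E v=0$. The entries of $\Gamma$ and $v$ are the quadratic forms of $\alpha_i\alpha_j$ and $\alpha_iD$, so
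\[
\E\|\Gamma-\Gamma_0\|^2\le2\eps^2,\qquad\E\|\nabla\Gamma\|^2\le4\eps^2,\qquad\E\|v\|^2\le2\sigma^2,\qquad\E\|\nabla v\|^2\le4\sigma^2 .
\]
By hypercontractivity, the event $\mathcal B:=\{\|\Gamma-\Gamma_0\|>c_0/4\}$ has probability at most $Ce^{-c/\eps}$.

Let $\chi\in[0,1]$ be a fixed smooth function of $\|\Gamma-\Gamma_0\|$, equal to $1$ on $[0,c_0/4]$ and to $0$ beyond $c_0/2$. Then $\|\nabla\chi\|\lesssim\|\nabla\Gamma\|$, and $\Gamma\ge\Gamma_0/2$ on the support of $\chi$. There, put $y:=\Gamma^{-1}v$. The field $V:=\chi\cdot(DZ-Yy)$ is orthogonal to every gradient $\nabla T_i=2\alpha_iZ$. Integration by parts against smooth compactly supported functions of $T$ gives $\E\{\delta(V)\mid T\}=0$. Since $\delta(DZ)=2\xi_D$, it follows that
\[
4\,\E\{\E(\xi_D\mid T)^2\}\le\E\,\delta\{(1-\chi)DZ+\chi Yy\}^2 .
\]

The field $(1-\chi)DZ$ and its gradient vanish outside $\mathcal B$. By H\"older's inequality, its contribution is at most $Ce^{-c/\eps}\|D\|^2$.

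For the second field we work on the support of $\chi$. There, each of $\|y\|^2$, $\|Yy\|^2=y^\top\Gamma y$ and $\|\sum_iy_i\alpha_i\|^2=y^\top\Gamma_0y$ is $\lesssim v^\top\Gamma^{-1}v\lesssim\|v\|^2$. Also $\|Y\Gamma^{-1}\|_\op^2\le2/c_0$. The derivative of $Yy$ in a direction $x$ is
\[
\Big(\sum_iy_i\alpha_i\Big)x+Y\Gamma^{-1}\{\partial_xv-(\partial_x\Gamma)y\}.
\]
Therefore $\|\chi Yy\|+\|\nabla(\chi Yy)\|\lesssim\|v\|(1+\|\nabla\Gamma\|)+\|\nabla v\|$, and the right side has second moment $\lesssim\sigma^2$. This proves the lemma when $\Pi D=0$.

In general, let $D'=D-\Pi D$. The variable $\xi_{\Pi D}$ is a function of $T$ and is uncorrelated with $\xi_{D'}$, so
\[
\E\{\E(\xi_D\mid T)^2\}=\tfrac12\|\Pi D\|^2+\E\{\E(\xi_{D'}\mid T)^2\}.
\]
Writing $\Pi D=\sum_ju_j\alpha_j$, we have $\sum_i\|\alpha_i\Pi D\|^2\le\eps^2\|u\|^2\le\eps^2\|\Pi D\|^2/c_0$. Applying the first case to $D'$ finishes the proof.
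\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rate}]
The upper bounds follow from Proposition~\ref{prop:upper}, with $M=\lceil n^{1/(2\beta+1)}\rceil$ in (a) and $M=\lceil n^{1/(2\beta+8)}\rceil$ in (b). In (a), the condition $\beta\ge7/2$ gives $M^9/n^2\lesssim M/n$. We use the same values of $M$ for the lower bounds.

\emph{Step 1: a cube of alternatives.} Let $s_j=M+5j$ for $1\le j\le m:=\lfloor M/5\rfloor$. Let $E_0=e_ke_l^\top+e_le_k^\top$, where $e_1,\dots,e_p$ is the standard basis of $\R^p$. Put
\[
f^\tau(\lambda):=I_p+\vartheta\sum_{j=1}^m\tau_j\frac{b_{s_j}(\lambda)}{s_j}E_0,\qquad\tau\in[0,1]^m,\qquad\vartheta:=c_1M^{-\beta-1/2}.
\]
By \eqref{eq:bessel}, the perturbation has Sobolev norm $\lesssim c_1$, and hence supremum norm $\lesssim c_1$. So $f^\tau\in\mathcal F_\beta$ for small $c_1$. By Proposition~\ref{prop:dual}(b), the matrix $(b_{s_i}(s_j+2)/s_i)_{i,j}$ has diagonal entries bounded away from zero and off-diagonal entries $O(M^{-5})$. Thus
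\[
\|f^\tau_{kl}-f_{kl}^{\tau'}\|^2\gtrsim\vartheta^2\|\tau-\tau'\|^2 .
\]

Suppose that the Fisher information about each $\tau_j$ in a statistic $T$ is at most $1/4$ throughout the cube. The derivative in $\tau_j$ of the probability of any event determined by $T$ is then at most $1/2$ in absolute value, by the Cauchy--Schwarz inequality. So the laws of $T$ at adjacent vertices are within $1/2$ in total variation. Assouad's lemma \cite[Theorem 2.12]{Tsy} then gives
\[
\mathcal R_n(T)\gtrsim m\vartheta^2\asymp M^{-2\beta}.
\]
It remains to show that the information is $\lesssim c_1^2$, and to take $c_1$ small.

\emph{Step 2: the information.} Let $\Sigma=T_n(f^\tau)$, whose eigenvalues are bounded above and away from zero. The score for $\tau_j$ is \eqref{eq:score} with $\dot\Sigma=\vartheta\,T_n(b_{s_j}/s_j)\otimes E_0$. By \eqref{eq:bessel}, $\|D\|_\op\lesssim\vartheta$ and $\|D\|^2\lesssim n\vartheta^2$. In case (a) we have $n\vartheta^2\le c_1^2$, which settles $T=X$ and therefore also $T=F_S^{\ov}$.

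For (b), apply Lemma~\ref{lem:info} to the matrices
\[
\alpha_{s,E}:=\Sigma^{1/2}(a_s\otimes E)\Sigma^{1/2},
\]
where $s\in S$ and $E$ runs through an orthonormal basis of the symmetric $p\times p$ matrices. Their quadratic forms in $Z$ are equivalent to $F_S^{\no}$. Lemma~\ref{lem:gram}(a) bounds their Gram matrix from below. By \eqref{eq:anorm}, $\|\alpha_{s,E}\alpha_{t,E'}\|^2\lesssim\min\{s,t\}/n$. So $\eps^2\lesssim(\log n)^{-3}$ by \eqref{eq:count}, and $ne^{-c/\eps}\to0$. By Proposition~\ref{prop:dual}(a),
\[
\lr{\alpha_{s,E},D}=\vartheta\,n_s\,n^{-1/2}s^{-5/2}\lr{E,E_0}\,1\{s=s_j\},
\]
so that $\|\Pi D\|^2\lesssim\vartheta^2nM^{-7}$. Finally, $\sum_{s,E}\|\alpha_{s,E}D\|^2\lesssim\vartheta^2\#S\lesssim\vartheta^2n^{1/3}$. Since $nM^{-7}\asymp M^{2\beta+1}\ge n^{1/3}$, the information is $\lesssim\vartheta^2M^{2\beta+1}=c_1^2$.
\end{proof}

\begin{proof}[\bf Proof of Remark \ref{rem:both}]
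The averaged matrices have the same inner products with Toeplitz matrices as $A_s^{\no}$, and they satisfy \eqref{eq:anorm}. So only Lemma~\ref{lem:gram}(a) needs to be checked, and only for $s\ge s_0$. By \eqref{eq:kappa}, averaging multiplies $\lr{a_s,c_s}$ by $(1+\zeta^n)/2$. If $|z|=1$ and $|1+z|<1$, then $|1+z^2|>1$. We may therefore take $\zeta=e^{2\pi{\rm i}j/s}$, with $j=j(s)\in\{1,2\}$ chosen so that $|1+\zeta^n|\ge1$.

The bound on $\kappa(s,s)$ is unchanged, since $\eta\le1/48$. The off-diagonal bounds also persist. Indeed, $|\sin(\pi jt/s)|\gtrsim|s-t|/s$ for $|s-t|\le s/4$, and $|j(s)/s-j(t)/t|\gtrsim|s-t|/s^2$ for $3/5\le t/s\le5/3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:fisher}]
Let $\Sigma=T_n(f)$ and $D=\Sigma^{-1/2}T_n(g)\Sigma^{-1/2}$, so that $\mathcal I_n(X)=\|D\|^2/2$.

\emph{Part (a).} Consider fixed finite combinations $A=\sum_su_sA_s^{\ov}$ and $w=\sum_su_sG_s$. Then $\lr{A,T_n(g)}/n\to\lr{w,g}$.

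Since $K_s$ annihilates constants, $X^\top AX$ is a quadratic form in the first differences of $X$. Up to an error of bounded norm, its matrix is the Toeplitz matrix of the trigonometric polynomial $w(\lambda)/|1-e^{{\rm i}\lambda}|^2$. The differences have the bounded spectral density $|1-e^{{\rm i}\lambda}|^2f(\lambda)$. For bounded symbols, the normalized trace of a product of Toeplitz matrices converges to the mean of the product of the symbols \cite{Avram}. Hence $\trace(A\Sigma A\Sigma)/n\to\|wf\|^2$, where products are taken in the frequency domain. Together with \eqref{eq:reg}, this gives
\begin{equation}\label{eq:approx}
n^{-1}\|D-\Sigma^{1/2}A\Sigma^{1/2}\|^2\longrightarrow\|g/f-wf\|^2 .
\end{equation}

By Proposition~\ref{prop:dual}(c) and a dimension count, the $G_s$ span all finitely supported even sequences orthogonal to $\mathcal P$. These are the even trigonometric polynomials divisible by $(1-\cos\lambda)^q$. The function $(1-\cos\lambda)^qf(\lambda)$ is bounded and almost everywhere positive. So the products $wf$ are dense among the even functions in $L^2$, and the limit in \eqref{eq:approx} can be made arbitrarily small.

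For large $n$, the form $X^\top AX$ is a function of $F_S^{\ov}$. Therefore
\[
\mathcal I_n(X)-\mathcal I_n(F_S^{\ov})=\E\{\xi_D-\E(\xi_D\mid F_S^{\ov})\}^2\le\tfrac12\|D-\Sigma^{1/2}A\Sigma^{1/2}\|^2,
\]
which proves (a).

\emph{Part (b), reduction to linear statistics.} Let $\alpha_s:=\Sigma^{1/2}a_s\Sigma^{1/2}$. Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ corresponds to the frequencies $|\lambda|\le1/s$. Then $\|\Sigma_2\|_\op\lesssim s^{2d}$ and $\trace\Sigma_1\lesssim ns^{2d-1}$. By \eqref{eq:norms}, and because $K_s$ annihilates constants,
\[
x^\top A_s^{\no}x\le s^4\sum_t(x_{t+1}-x_t)^2 .
\]
After differencing, the spectral density of the low-frequency part is $\lesssim s^{2d-2}$. These bounds and \eqref{eq:norms} give
\[
\|\Sigma^{1/2}A_s^{\no}\Sigma^{1/2}\|_\op\lesssim s^{2+2d},\qquad\trace(A_s^{\no}\Sigma)\lesssim ns^{1+2d}.
\]
The squared Frobenius norm of a nonnegative definite matrix is at most its operator norm times its trace. Thus $\|\alpha_s\|_\op^2\lesssim s^{1+4d}/n$ and $\|\alpha_s\|^2\lesssim s^{4d}$.

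The hypothesis on $S$ now gives $\eps\to0$ and $\sum_s\|\alpha_sD\|^2\le\|D\|^2\sum_s\|\alpha_s\|_\op^2=o(n)$. Since $f$ is bounded away from zero, Lemma~\ref{lem:gram}(a) bounds the Gram matrix of the $\alpha_s$ from below. By Lemma~\ref{lem:info},
\begin{equation}\label{eq:loss}
\mathcal I_n(X)-\mathcal I_n(F_S^{\no})\ge\tfrac12\|D-\Pi D\|^2-o(n).
\end{equation}

\emph{Part (b), an invisible direction.} The function $g/f^2$ is even, integrable and nonzero. By the Riemann--Lebesgue lemma and Proposition~\ref{prop:dual}(d), there is a fixed $s$ with $\mu:=\lr{g/f^2,b_s}\ne0$. Put
\[
W:=\Sigma^{-1/2}\{T_n(b_s)-B_s\}\Sigma^{-1/2}.
\]
By Lemma~\ref{lem:gram}(b) and Proposition~\ref{prop:dual}(a), $\|W\|=O(n^{1/2})$ and
\[
\|\Pi W\|^2\lesssim\sum_{t\in S}\lr{a_t,T_n(b_s)-B_s}^2=O(1/n).
\]
For $A$ and $w$ as in part (a), the same two results give $\lr{\Sigma^{1/2}A\Sigma^{1/2},W}=n\lr{w,b_s}+O(1)$. Moreover,
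\[
|\lr{w,b_s}-\mu|\le\|wf-g/f\|\,\|b_s/f\| .
\]
Letting $wf$ approach $g/f$ in \eqref{eq:approx}, we conclude that $\lr{D,W}/n\to\mu$. Hence
\[
\|D-\Pi D\|\,\|W\|\ge|\lr{D,W}-\lr{D,\Pi W}|=\{|\mu|+o(1)\}n .
\]
So $\liminf\|D-\Pi D\|^2/n>0$, and \eqref{eq:loss} proves (b).

Finally, a set $S\subset\mathcal S(n^{1/7})$ is admissible for large $n$, and its double sum is at most $n^{(3+8d)/7}=o(n)$. The claim for $d=0$ follows from \eqref{eq:count}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{coro:fgn}]
Fractional Gaussian noise satisfies \eqref{eq:reg} in every direction of the parameter, with $d=\max\{H-1/2,0\}$. Its limiting information matrix is positive definite, and its spectral density is bounded away from zero if $H\ge1/2$. By Theorem~\ref{thm:fisher}(a) and polarization, the information matrices of the overlapping curve and of $X$, divided by $n$, have the same limit. This proves the first claim.

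The reciprocal of the Cram\'er--Rao bound for $H$ is the smallest information among the directions whose $H$-component equals one. Applying Theorem~\ref{thm:fisher}(b) to the direction that attains this minimum for the limiting matrix of $X$ proves the second claim.
\end{proof}

\end{document}
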